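# Locating the Width Threshold of Bayesian Matrix Factorization Through Convex Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how wide a Bayesian matrix factorization must be before its posterior can be sampled efficiently in the worst case. For completing an $m\times n$ matrix with Gaussian priors on factors of width $k$, the posterior mode solves a convex problem once $k\ge\min\{m,n\}$. We show that the threshold for sampling is instead $N=m+n$. Lifting the posterior to the Gram matrix of one factor gives a convex potential plus a log-determinant, and the sum is convex when $k>N$. Slightly below this width, we prove that the posterior identifies completions of minimum rank. As a consequence, sampling is NP-hard whenever $\min\{m,n,k,N-k\}\ge N^{\varepsilon}$, even for a bounded low-rank matrix observed with correctly specified Gaussian noise of level $N^{-1-\varepsilon}$. Under the randomized exponential time hypothesis, hardness extends to $k=N-\omega(\log^2N)$. The main tool is a two-sided estimate of the predictive density whose loss depends on $N-k$ but not on the matrix dimensions.

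**Keywords:** Bayesian matrix factorization, overparameterization, convex lifting, rank identification, hardness of sampling

## 1 Introduction

Consider sampling factors $W\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{n\times k}$ from

$$
\Pi(dW,dH)\propto\exp\Big(-f(WH^\top)-\frac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big)\Big)\,dW\,dH, \tag{POST}
$$

where

$$
f(X):=\frac1{2\sigma^2}\sum_{(i,j)\in\Omega}(X_{ij}-A_{ij})^2 ,
$$

the set $\Omega$ indexes the observed entries of $A$, and $\sigma,\lambda>0$. This is the Bayesian matrix factorization model of Salakhutdinov and Mnih (2008) with fixed hyperparameters. We take $m\le n$, call $k$ the *width*, and write

$$
N:=m+n,\qquad D:=N-k .
$$

The mode of (POST) is well understood. When $k\ge m$, its product $X=WH^\top$ solves the convex problem

$$
\min_X\ f(X)+\lambda\|X\|_* \tag{CVX}
$$

(Srebro et al., 2004). Lee et al. (2022) build an algorithm on this relation. They work with the factors and periodically lift the iterate to (CVX), and they show that the lifted step both ensures global optimality and identifies the rank of the solution.

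Bayesian prediction and uncertainty quantification need samples rather than the mode. It is therefore natural to ask whether the width that makes optimization convex also makes sampling tractable, and if not, what width does. To our knowledge, this question has been open.

We answer it through lifting and rank identification for the whole posterior, loosely analogous to those of Lee et al. (2022) for the mode. The lifted potential consists of the convex objective behind (CVX) and a log-determinant with coefficient $(D+1)/2$. For $D\le-1$ the potential is convex, so known samplers apply. For larger $D$, the extra term draws the posterior toward low rank, although the width imposes no rank constraint at all. We prove that this effect is strong enough to solve rank minimization problems.

For $\lambda=1$ and $\min\{m,k\}\ge N^\varepsilon$, the resulting picture is as follows.

| Width | Complexity of sampling (POST) |
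|---|---|
| $k\ge N+1$ | Polynomial (Proposition 2) |
| $k\le N-\omega(\log^2N)$ | Not polynomial under the randomized exponential time hypothesis (Theorem 6) |
| $k\le N-N^\varepsilon$ | Not polynomial unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 6) |

The first row is a routine consequence of known facts. Our contribution is the other two rows, which show that no algorithm improves on it by more than a lower-order term. For an $n\times n$ matrix, the mode is tractable from width $n$ on, while sampling remains hard until width $2n-o(n)$. We also show that approximating clipped posterior predictions is NP-hard, and we give an unconditional lower bound for the Gibbs sampler.

### 1.1 Related Works

**Sampling low-rank and wide models.** De et al. (2020) relate poor mixing for (POST) to symmetries of the factors. Our lower bounds concern $X$, which these symmetries leave unchanged. Tolbert (2026) gives a polynomial-time sampler for a nuclear-norm-based prior placed directly on $X$. Segert and Wycoff (2025) propose a product of two square Gaussian matrices as an approximation to the nuclear-norm prior. Theorem 6 shows that this substitution can turn a log-concave posterior into an NP-hard one. Tiwary et al. (2026) ask whether the width that helps optimization also helps sampling, and prove log-Sobolev inequalities for wide neural networks.

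**Hardness of completion and of sampling.** Finding a low-rank completion is NP-hard (Peeters, 1996), and Hardt et al. (2014) and Chawin and Haviv (2025) give hardness results that allow a relaxed rank and approximate entries. These results do not reach $k\ge m$, where every matrix is feasible. Encoding constraints as inner products, as we do in Section 5.1, is standard in that literature. Talwar (2019) constructs functions that separate sampling from optimization. The closest analogue of our result that we know is by Sontag and Roy (2011), who show for latent Dirichlet allocation that a sufficiently small hyperparameter makes posterior sampling NP-hard.

**Implicit rank penalties.** The log-determinant is a familiar surrogate for the rank (Fazel et al., 2003), and Nakajima and Sugiyama (2011) study the shrinkage induced by Bayesian factorization. The exponent $\varphi$ in our Theorem 3 comes from the learning coefficient of reduced rank regression, computed by Aoyagi and Watanabe (2005). Their result is asymptotic with the dimensions fixed. A reduction with inverse-polynomial noise needs estimates that are uniform in the dimensions, and Theorem 3 supplies them.

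### 1.2 Organization

Section 2 collects facts about random matrices, and Section 3 sets up the lifting. Section 4 estimates the predictive density and proves rank identification. Section 5 derives the lower bounds, and Section 6 discusses what remains open.

## 2 Preliminaries

We write $s_1(Y)\ge s_2(Y)\ge\cdots$ for singular values and $\Delta(\mu):=\prod_{i<l}(\mu_l-\mu_i)$. All constants in $O(\cdot)$ are absolute. Replacing $(W,H,A,\sigma)$ by $(\sqrt\lambda W,\sqrt\lambda H,\lambda A,\lambda\sigma)$, we assume from now on that $\lambda=1$.

For $\nu\ge p$, let $\mathcal W_p(\nu)$ be the Wishart law of $G^\top G$, where $G\in\mathbb R^{\nu\times p}$ is standard Gaussian. We use the following properties of $S\sim\mathcal W_p(\nu)$ (Muirhead, 1982, Chapter 3).

- Its density is proportional to $\det(S)^{(\nu-p-1)/2}e^{-\operatorname{tr}S/2}$.
- Its increasing eigenvalues have density proportional to $\Delta(\mu)\prod_l\mu_l^{(\nu-p-1)/2}e^{-\mu_l/2}$. Its eigenvectors can be taken Haar distributed and independent of the eigenvalues.
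- For fixed $z\neq0$, we have $\|z\|^2/(z^\top S^{-1}z)\sim\chi^2_{\nu-p+1}$.

**Lemma 1.** *Let $D\ge2$ and $m\ge4D$.*

*(i) If $S\sim\mathcal W_{m-D}(m)$, then $\mathbb E\operatorname{tr}S^{-1}\le m$, and $\mathbb E(m\lambda_{\min}(S))^p\le(D+2p)^{2p}$ for every integer $p\ge1$.*

*(ii) For $1\le\rho\le D$, let $M$ be a $\rho\times D$ corner of a Haar orthogonal $m\times m$ matrix. Its density is at most $(m/2\pi)^{\rho D/2}$ everywhere, and at least $\frac12(m/8\pi)^{\rho D/2}$ where $\|M\|_F^2\le1/m$.*

**Proof of (i).** Each diagonal entry of $S^{-1}$ is distributed as $1/\chi^2_{D+1}$, so $\mathbb E\operatorname{tr}S^{-1}=(m-D)/(D-1)\le m$.

Write $S=G^\top G$ with $G=[g,G']$, and let $\beta$ be the least-squares coefficient of $g$ on $G'$. Testing $S$ on $(1,-\beta)$ gives

$$
\lambda_{\min}(S)\le\frac{\|g-G'\beta\|^2}{1+\|\beta\|^2}.
$$

The numerator is $\chi^2_{D+1}$ and is independent of $\beta$. Given $G'$, the vector $\beta$ is centered Gaussian with covariance $(G'^\top G')^{-1}$. Hence $\|\beta\|^2$ is a ratio $\chi^2_{m-D-1}/\chi^2_{D+2}$ of independent variables, and $1/(1+\|\beta\|^2)$ has the law $\mathrm{Beta}(\frac{D+2}2,\frac{m-D-1}2)$. Therefore

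$$
\mathbb E\lambda_{\min}(S)^p\le\prod_{i=0}^{p-1}\frac{(D+1+2i)(D+2+2i)}{m+1+2i}\le\frac{(D+2p)^{2p}}{m^p}.
$$

**Proof of (ii).** On $\|M\|_2<1$, the density equals (Eaton, 1989, Chapter 7)

$$
\pi^{-\rho D/2}\prod_{i=1}^\rho\frac{\Gamma((m-i+1)/2)}{\Gamma((m-D-i+1)/2)}\cdot\det(I-MM^\top)^{(m-\rho-D-1)/2}.
$$

Since $\log(x/2)\le(\log\Gamma)'(x)\le\log x$ for $x\ge1$, each ratio lies between $(m/8)^{D/2}$ and $(m/2)^{D/2}$. The last factor is at most one. If $\|M\|_F^2\le1/m$, it is at least $(1-1/m)^{m/2}\ge1/2$. ∎

## 3 Lifting framework

Suppose $k\ge m$, and lift $(W,H)$ to $P:=WW^\top$ and $X:=WH^\top$. Under the prior, $P\sim\mathcal W_m(k)$, and given $W$ the columns of $X$ are independent $\mathcal N(0,P)$ vectors. The posterior of $(P,X)$ thus has density proportional to $e^{-V}$ on $P\succ0$, where

$$
V(P,X)=f(X)+\frac12\operatorname{tr}P+\frac12\operatorname{tr}(X^\top P^{-1}X)+\frac{D+1}2\log\det P. \tag{LIFT}
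$$

The sum of the first three terms is jointly convex, and its infimum over $P$ is the objective of (CVX). The width enters only through the last term.

### 3.1 The Convex Regime

We use a standard guarantee for log-concave sampling (Kook and Vempala, 2025; see also Lovász and Vempala, 2006). Let $V$ be convex on $\mathbb R^d$, with values in $\mathbb R\cup\{+\infty\}$. Suppose that $V\le\inf V+2$ on a ball of radius $r$ around a given point, and that the second moment about this point under the density proportional to $e^{-V}$ is at most $R^2$. Then this density can be sampled within total variation distance $\eta$ using $\operatorname{poly}(d,R/r,\log(1/\eta))$ evaluations and arithmetic operations.

**Proposition 2.** *If $k\ge N+1$, then (POST) can be sampled within total variation distance $\eta$ in time polynomial in $k$, $1/\sigma$, $\max_{(i,j)\in\Omega}|A_{ij}|$ and $\log(1/\eta)$.*

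**Proof.** As $D+1\le0$, the function $V$ is convex. Use convex optimization to find $(P_1,X_1)$ with value at most $\inf V+1$. Comparison with $V(I,0)$ shows that this point has polynomial norm.

In a ball of radius $r\le1/(2N)$ around $(P_1+I/N,X_1)$, we have

$$
P_1+I/(2N)\preceq P\preceq P_1+3I/(2N).
$$

Relative to $(P_1,X_1)$, the last term of (LIFT) does not increase, and the second increases by at most $3/8$. The other two increase by at most $r$ times a polynomial. So an inverse-polynomial $r$ suffices.

By Jensen's inequality, the density of $\Pi$ relative to the prior is at most $\exp(\mathbb E_{\rm prior}f)$. Both $\|P\|_F$ and $\|X\|_F$ are bounded by $\|W\|_F^2+\|H\|_F^2$, which is $\chi^2_{Nk}$ under the prior. Its exponential tail gives a polynomial $R$.

Finally, given a sample of $P$, set $W=P^{1/2}O$, where $O$ is uniform among $m\times k$ matrices with orthonormal rows. Then draw $H$ from its Gaussian conditional law. ∎

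### 3.2 The Predictive Density

For $D>0$, we study the *predictive completion* $Y$. It agrees with $A$ on $\Omega$. Its other entries are those of a posterior sample $X$ plus independent $\mathcal N(0,\sigma^2)$ noise.

Let $q$ be the density of $WH^\top+\sigma\Xi$ under the prior, where $\Xi$ is standard Gaussian. By Bayes' rule, the missing entries of $Y$ have density proportional to $q(Y)$. Given $P$, the columns of $WH^\top+\sigma\Xi$ are independent $\mathcal N(0,P+\sigma^2I)$ vectors. Diagonalizing $P$ therefore gives

$$
q(Y)=c\int_{0<\mu_1<\dots<\mu_m}\Delta(\mu)\prod_{l=1}^m w(\mu_l)\;\mathbb E\exp\Big(-\frac12\sum_{l=1}^m\frac{\|Y^\top v_l\|^2}{\mu_l+\sigma^2}\Big)\,d\mu. \tag{1}
$$

Here $c$ depends only on $(m,n,k)$, the matrix $[v_1,\dots,v_m]$ is Haar orthogonal, and

$$
w(\mu):=\mu^{-(D+1)/2}(1+\sigma^2/\mu)^{-n/2}e^{-\mu/2}.
$$

## 4 Analysis

This section first estimates $q$ near and away from matrices of a given rank, and then deduces rank identification. Define

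$$
\tau:=\sigma\sqrt{mn},\qquad\varphi(r):=\lfloor(D-r)^2/4\rfloor\quad(0\le r\le D).
$$

Thus $\tau$ is the typical Frobenius norm of the noise. Throughout the section, we assume

$$
D\ge2,\qquad n\ge m\ge4D,\qquad\tau\le1/(4D). \tag{2}
$$

### 4.1 Dimension-free Bounds on the Predictive Density

The idea is to separate exactly $D$ eigenvalues in (1). Their repulsion turns the weight of the remaining eigenvalues into a Wishart weight. The integral of that weight is common to both bounds below, so we never need to estimate it.

**Theorem 3.** *Under (2), there is a number $K>0$ depending only on $(m,n,k)$ such that the following hold.*

*(i) For every $Y$ and every $1\le\rho\le D$,*

$$
q(Y)\le K\,D^{O(D^2)}\,\tau^{-\varphi(\rho)-1}\prod_{i=1}^\rho s_i(Y)^{-D}.
$$

*(ii) Let $1\le r\le D$. If $\|Y\|_F\le2D$ and $Y$ is within Frobenius distance $3\tau$ of a matrix of rank at most $r$, then*

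$$
q(Y)\ge K\,D^{-O(D^2)}\,\tau^{-\varphi(r)}.
$$

**Proof.** Call $\mu':=(\mu_{D+1},\dots,\mu_m)$ the bulk, and set

$$
K:=c\int_{0<\mu_{D+1}<\dots<\mu_m}\Delta(\mu')\prod_{l>D}\mu_l^{(D-1)/2}e^{-\mu_l/2}\,d\mu'.
$$

The normalized integrand is the eigenvalue density of $\mathcal W_{m-D}(m)$. We denote expectation under it by $\mathbb E'$.

For $l\le D$, we substitute $z_l=m\mu_l$. The differentials, the Vandermonde product of these $D$ variables, and their weights of degree $-(D+1)/2$ contribute a total factor

$$
m^{-D}\cdot m^{-D(D-1)/2}\cdot m^{D(D+1)/2}=1. \tag{3}
$$

**Proof of (i).** We may assume $s_\rho(Y)>0$. The ordering of the eigenvalues gives

$$
\Delta(\mu)\le\Delta(\mu')\prod_{l\le D}\mu_l^{l-1}\prod_{l>D}\mu_l^D. \tag{4}
$$

In the bulk we use $w(\mu)\le\mu^{-(D+1)/2}e^{-\mu/2}$. Together with (4), this produces the integrand of $K$. For $l\le D$, Bernoulli's inequality and $n\ge D+1$ give

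$$
w(\mu_l)\le\Big(\mu_l+\frac{n\sigma^2}{D+1}\Big)^{-(D+1)/2}=(y_l/m)^{-(D+1)/2}, \tag{5}
$$

where $y_l:=z_l+y_0$ and $y_0:=\tau^2/(D+1)$. Note also that $m(\mu_l+\sigma^2)\le y_l$.

Let $u_1,\dots,u_m$ be left singular vectors of $Y$, and put $M_{il}=\langle u_i,v_l\rangle$ for $i\le\rho$ and $l\le D$. Then $\|Y^\top v_l\|^2\ge\sum_{i\le\rho}s_i(Y)^2M_{il}^2$. Drop the terms with $l>D$ from the exponent in (1), bound the density of $M$ by Lemma 1(ii), and evaluate the Gaussian integral. The expectation in (1) is then at most

$$
\prod_{i\le\rho}s_i(Y)^{-D}\prod_{l\le D}y_l^{\rho/2}. \tag{6}
$$

Let $\Lambda:=m\mu_{D+1}$ and $\theta_l:=l-(D+1-\rho)/2\le D$. Combining (3)–(6) with $z_l\le y_l$ and $z_l\le\Lambda$, we obtain

$$
q(Y)\le K\prod_{i\le\rho}s_i(Y)^{-D}\;\mathbb E'\prod_{l=1}^D\int_{y_0}^{1+\Lambda}y^{\theta_l-1}\,dy .
$$

Splitting at $y=1$, the $l$th integral is at most

$$
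2\,y_0^{-\max\{-\theta_l,0\}}\log(1/y_0)\,(1+\Lambda)^D .
$$

The exponents satisfy

$$
2\sum_{l=1}^D\max\{-\theta_l,0\}=\sum_{l\ge1}\max\{D-\rho+1-2l,0\}=\varphi(\rho).
$$

Moreover, $(\log(1/y_0))^D\le(2D)^Dy_0^{-1/2}$, and Lemma 1(i) gives $\mathbb E'(1+\Lambda)^{D^2}\le D^{O(D^2)}$. Since $y_0^{-1/2}=\sqrt{D+1}/\tau$, the claim follows.

**Proof of (ii).** Let $j:=\lfloor(D-r)/2\rfloor$. Put $h_l:=\tau^2$ for $l\le j$ and $h_l:=1/(8D^2)$ for $j<l\le D$. By (2), this sequence is nondecreasing and bounded below by $\tau^2$. We restrict (1) to

$$
z_l\in[(2l-1)h_l,\,2lh_l]\quad(l\le D),\qquad\sum_{l>D}\mu_l^{-1}\le2m. \tag{7}
$$

By Lemma 1(i) and Markov's inequality, the second condition has probability at least $1/2$ under the bulk law.

On (7), we have $\sum_{i\le D<l}\mu_i/\mu_l\le1/2$. In particular, $\mu_D<\mu_{D+1}$, and

$$
\prod_{i\le D<l}(\mu_l-\mu_i)\ge\frac12\prod_{l>D}\mu_l^D .
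$$

We also have $z_l-z_i\ge h_l$ for $i<l\le D$, and $z_l\le2Dh_l$. Finally,

$$
\prod_{l\le D}e^{-\mu_l/2}\prod_{l\le m}(1+\sigma^2/\mu_l)^{-n/2}\ge\exp\Big(-\frac D2-\frac{\tau^2}{2m}\sum_{l\le m}\mu_l^{-1}\Big)\ge e^{-D-1}.
$$

These estimates and (3) give

$$
c\int_{(7)}\Delta(\mu)\prod_lw(\mu_l)\,d\mu\ge K\,D^{-O(D^2)}\prod_{l\le D}h_l^{\,l-(D+1)/2}. \tag{8}
$$

It remains to bound the expectation in (1). Define $M$ as in (i), with $r$ rows, and let $\mathcal E$ be the event that $|M_{il}|\le\sqrt{h_l/m}/D$ for all $i,l$. On this event $\|M\|_F^2\le1/m$, so Lemma 1(ii) yields

$$
\Pr(\mathcal E)\ge D^{-O(D^2)}\prod_{l\le D}h_l^{r/2}. \tag{9}
$$

Given $M$, the law of the Haar matrix is invariant under rotations that fix $u_1,\dots,u_r$. Thus $\mathbb E[\langle u_i,v_l\rangle^2\mid M]\le1/(m-r)\le2/m$ for $i>r$. Our hypothesis gives $\sum_{i>r}s_i(Y)^2\le9\tau^2$. Hence, on $\mathcal E$,

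$$
\mathbb E\big[\|Y^\top v_l\|^2\mid M\big]\le\frac{4h_l+18\tau^2}m\le22\mu_l\qquad(l\le D).
$$

The vectors $v_{D+1},\dots,v_m$ are exchangeable given $M$, so

$$
\mathbb E\big[\|Y^\top v_l\|^2\mid M\big]\le\frac{\|Y\|_F^2}{m-D}\le\frac{8D^2}m\qquad(l>D).
$$

By (7), the sum in the exponent of (1) has conditional mean at most $22D+16D^2$ on $\mathcal E$. Jensen's inequality shows that the expectation in (1) is at least $e^{-O(D^2)}\Pr(\mathcal E)$.

Multiplying (8) and (9) gives

$$
q(Y)\ge K\,D^{-O(D^2)}\prod_{l\le D}h_l^{\,l-(D+1-r)/2}.
$$

The factors with $l>j$ contribute at least $D^{-O(D^2)}$. Those with $l\le j$ contribute $\tau^{-j(D-r-j)}=\tau^{-\varphi(r)}$. ∎

### 4.2 Rank identification

Theorem 3 shows that each unit of rank costs a factor $\tau^{\Omega(D)}$. To overcome the loss $D^{O(D^2)}$ with inverse-polynomial noise, we let many blocks contribute at once. The setting is as follows.

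- The matrix $X^*$ is zero outside $t$ disjoint diagonal blocks of size $a\times a$, and $\|X^*\|_F\le D$.
- Each block has rank $r\ge1$ and contains a fully observed $r\times r$ submatrix whose smallest singular value is at least one. In particular, $r$ is the minimum rank of a completion of that block.
- All entries outside the blocks are observed, and $A=X^*+E$ with $\|E\|_F\le2\tau$.

Let $Y_1,\dots,Y_t$ be the corresponding blocks of the predictive completion. We call block $i$ *identified* if

$$
s_1(Y_i)\le\tau^{-1/40}\qquad\text{and}\qquad s_{r+1}(Y_i)\le\tau^{1/8}.
$$

**Theorem 4.** *In this setting, assume (2), $(r+1)t\le D/2$ and $a^2\le D/4$. There is an absolute constant $C_1$ such that, for every integer $1\le b\le t$,*

$$
\Pr(\text{at least }b\text{ blocks are not identified})\le D^{C_1D^2}\,\tau^{\,bD/80-ta^2-2}.
$$

**Proof.** All integrals below are over the missing entries, of which there are at most $ta^2\le D^2$.

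Let $\mathcal Q$ be the cube of side $\tau/D$ centered at the missing entries of $X^*+E$. Every $Y\in\mathcal Q$ satisfies $\|Y-X^*\|_F\le3\tau$ and $\|Y\|_F\le2D$. By Theorem 3(ii),

$$
\int q\ge\int_{\mathcal Q}q\ge K\,D^{-O(D^2)}\,\tau^{-\varphi(rt)+ta^2}. \tag{10}
$$

For disjoint sets $S,T\subseteq\{1,\dots,t\}$, let $\mathcal B_{S,T}$ be the event that $s_{r+1}(Y_i)>\tau^{1/8}$ for $i\in S$ and $s_1(Y_i)>\tau^{-1/40}$ for $i\in T$. Put $\rho:=rt+|S|\le D/2$.

The observed submatrices ensure $s_r(Y_i)\ge1-2\tau\ge1/2$. Select the first $r$ singular values of every block, and also the $(r+1)$st of every block in $S$. On $\mathcal B_{S,T}$, all $\rho$ selected values are at least $4\tau$. The matrix $Y$ differs from its block-diagonal part by at most $2\tau$ in norm, so Weyl's inequality gives

$$
\prod_{l\le\rho}s_l(Y)\ge4^{-\rho}\,\tau^{|S|/8}\prod_{i=1}^ts_1(Y_i).
$$

Since $\rho\le D/2$, we also have $\varphi(rt)-\varphi(\rho)\ge|S|D/4-1$. Theorem 3(i) therefore shows that, on $\mathcal B_{S,T}$,

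$$
q(Y)\le K\,D^{O(D^2)}\,\tau^{-\varphi(rt)-2+|S|D/8}\prod_{i=1}^ts_1(Y_i)^{-D}. \tag{11}
$$

Let $z\in\mathbb R^u$ list the missing entries of block $i$, so that $u\le D/4$. Then $s_1(Y_i)\ge\max\{1/2,\|z\|_\infty\}$, and

$$
\int s_1(Y_i)^{-D/2}\,dz\le2^{D/2}\Big(1+\frac u{D/2-u}\Big)\le2^{D/2+1}.
$$

The other factor $s_1(Y_i)^{-D/2}$ in (11) is at most $2^{D/2}$ for every $i$, and at most $\tau^{D/80}$ for $i\in T$. Consequently,

$$
\int_{\mathcal B_{S,T}}q\le K\,D^{O(D^2)}\,\tau^{-\varphi(rt)-2+(|S|+|T|)D/80}. \tag{12}
$$

The event in the theorem is covered by at most $3^t$ events $\mathcal B_{S,T}$ with $|S|+|T|=b$. Summing (12) and dividing by (10) completes the proof. ∎

Lee et al. (2022) obtain identification from partial smoothness, and the rank they find is that of a solution to (CVX). Theorem 4 obtains it from volume, and the rank found is the minimum one. This difference is the source of the hardness below.

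## 5 Applications

We apply Theorem 4 first to arbitrary polynomial-time algorithms and then to the Gibbs sampler.

### 5.1 Hardness of Sampling and Prediction

We start from systems in variables $\xi_i\in\{0,1\}$ that consist of the equation $\xi_1=1$ and equations of the form $\xi_i+\xi_j=\xi_l$. Such systems express Boolean circuits.

- The output wire is $\xi_1$.
- A negation $y=\neg x$ becomes $x+y=\xi_1$.
- A conjunction $z=x\wedge y$ becomes $z+p=x$, $z+p'=y$ and $p+y=p''$, with new variables $p,p',p''$.

The system has size linear in that of the circuit, and its solutions correspond bijectively to satisfying assignments.

We encode a system in a partial matrix

$$
B=\begin{pmatrix}I_2&R^\top\\ L&C\end{pmatrix}.
$$

Such a matrix has rank two exactly when $C=LR^\top$. We may thus regard the rows of $L$ and $R$ as vectors in $\mathbb R^2$, and observed entries of $C$ as prescribed inner products. In the following list, numerical coordinates are observed and the others are missing.

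For each variable $\xi_i$, give $L$ the rows $\alpha_i=(1,x_i)$ and $\beta_i=(y_i,1)$, and give $R$ the rows

$$
c_i=(p_i,1),\qquad d_i=(1,p_i'),\qquad g_i=(z_i,0),\qquad g_i'=(0,z_i').
$$

Prescribe

$$
\langle\alpha_i,c_i\rangle=\langle\alpha_i,d_i\rangle=\langle\beta_i,c_i\rangle=\langle\beta_i,d_i\rangle=3,\qquad\langle\beta_i,g_i\rangle=\langle\alpha_i,g_i'\rangle=2. \tag{13}
$$

For each equation $\xi_i+\xi_j=\xi_l$, give $L$ a new row $\ell$ with both coordinates missing, and prescribe

$$
\langle\ell,g_i\rangle=\langle\ell,g_j'\rangle=2,\qquad\langle\ell,c_l\rangle=3. \tag{14}
$$

Also observe $x_1=2$, and leave all other entries of $C$ missing. Finally, pad $B$ with observed zeros to size $a\times a$, where $a\ge24$ is linear in the size of the system.

**Lemma 5.** *(i) Every solution $\xi$ gives a rank-two completion of $B$ with entries in $\{0,\dots,6\}$.*

*(ii) Suppose a completion satisfies $s_1(B)\le Q$ and $s_3(B)\le\gamma$, where $Q\ge3$ and $Q^4\gamma$ is below a sufficiently small absolute constant. Then there is a solution $\xi$ such that every $x_i$ and $y_i$ is within $O(Q^4\gamma)$ of $1+\xi_i$.*

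**Proof of (i).** Take $x_i=y_i=1+\xi_i$, $p_i=p_i'=z_i=z_i'=2-\xi_i$, and $\ell=(x_i,x_j)$. All constraints are immediate except the last one in (14), which reads

$$
(1+\xi_i)(2-\xi_l)+(1+\xi_j)=3. \tag{15}
$$

Checking the cases $\xi_l=0$ and $\xi_l=1$ shows that (15) is equivalent to $\xi_i+\xi_j=\xi_l$. All inner products are integers between $0$ and $6$.

**Proof of (ii).** Each entry of $C-LR^\top$ is a $3\times3$ minor of $B$. Hence (13) and (14) hold up to error $\zeta:=Q^2\gamma$. Every entry of $B$ has magnitude at most $Q$.

Eliminating $p_i$ and $p_i'$ from the first four constraints of (13) gives

$$
|x_i(3-y_i)-2|\le2Q\zeta,\qquad|y_i(3-x_i)-2|\le2Q\zeta .
$$

Subtracting yields $|x_i-y_i|\le4Q\zeta/3$, and therefore $|(x_i-1)(x_i-2)|\le2Q^2\zeta$. One of the two factors has magnitude at least $1/2$. So $x_i$ and $y_i$ are within $O(Q^4\gamma)$ of $1+\xi_i$ for some $\xi_i\in\{0,1\}$, and $\xi_1=1$.

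By (13), the numbers $p_i,z_i,z_i'$ are within $O(Q^4\gamma)$ of $2-\xi_i$. By (14), each $\ell$ is within $O(Q^4\gamma)$ of $(1+\xi_i,1+\xi_j)$. Both steps divide only by numbers close to $1$ or $2$. It follows that (15) holds up to an error smaller than one. As both sides are integers, it holds exactly. ∎

We now specify the computational tasks. Fix $\varepsilon\in(0,1)$. A *family of shapes* assigns to each large $N$ a triple $(m,n,k)$, computable in time $\operatorname{poly}(N)$, with $m\le n$, $m+n=N$ and $\min\{m,k\}\ge N^\varepsilon$.

An *instance* has one of these shapes, an arbitrary $\Omega$, and

$$
\lambda=1,\qquad\sigma=N^{-1-\varepsilon},\qquad A=X^*+\sigma\Xi .
$$

Here $X^*$ has entries in $\{0,\dots,6\}$ and rank at most $N^\varepsilon$, and $\Xi$ is standard Gaussian. An algorithm receives the shape, $\Omega$, and the observed entries. Real inputs may be rounded to polynomially many digits, since the proof uses only upper bounds on the noise.

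- The algorithm *samples* if, for every $(X^*,\Omega)$ and with probability at least $1/2$ over $\Xi$, its output law is within total variation distance $1/2$ of the posterior law of $X$.
- It *predicts* if, for every $(X^*,\Omega)$ and with probability at least $1/2$ over $\Xi$ and its own randomness, it estimates $\mathbb E_\Pi[\operatorname{clip}(X_{ij})]$ within $1/5$ for all $(i,j)\notin\Omega$. Here clip is the projection onto $[0,6]$.

We use the randomized exponential time hypothesis (ETH) in the following form: no bounded-error randomized algorithm decides 3-SAT with $s$ clauses in time $2^{o(s)}$ (see Impagliazzo et al., 2001).

**Theorem 6.** *Fix any family of shapes.*

*(i) If $m+n-k\ge N^\varepsilon$ for all large $N$, then no randomized polynomial-time algorithm samples or predicts, unless $\mathrm{NP}=\mathrm{RP}$.*

*(ii) If $(m+n-k)/\log^2N\to\infty$, then no randomized polynomial-time algorithm samples, unless the randomized ETH fails.*

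**Proof.** Given a circuit, construct the $a\times a$ partial matrix $B$, and put

$$
t:=1000a^2,\qquad D':=6t,\qquad C_2:=500(36C_1+1).
$$

Choose the smallest $N$ in the family for which

$$
N-k\ge D'\qquad\text{and}\qquad N^\varepsilon\ge(D')^{C_2}. \tag{16}
$$

Let $m':=\min\{m,\lfloor(k+D')/2\rfloor\}$ and $n':=k+D'-m'$. Then $m'\le n'\le n$. Also $\min\{m,k\}\ge2ta$, so $m'\ge ta\ge4D'$.

In the leading $m'\times n'$ submatrix, place $t$ copies of $B$ along the diagonal and observed zeros elsewhere. Add $\mathcal N(0,\sigma^2)$ noise to each observed entry. Leave everything outside this submatrix unobserved. Those additional rows and columns do not affect the posterior of the submatrix, which satisfies $m'+n'-k=D'$.

Suppose the circuit is satisfiable. By Lemma 5(i), we have generated an instance whose matrix $X^*$ has rank $2t$, without knowing $X^*$. Moreover, $\|X^*\|_F^2\le36ta^2\le(D')^2$ and

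$$
\tau=\sigma\sqrt{m'n'}\le N^{-\varepsilon}\le(D')^{-C_2}.
$$

The noise on the submatrix has Frobenius norm at most $2\tau$ with probability $1-o(1)$, where $o(1)$ refers to $a\to\infty$. On this event, Theorem 4 applies with $r=2$ and $b=t/20$. Since

$$
\frac{bD'}{80}-ta^2-2=\frac{3t^2}{800}-\frac{t^2}{1000}-2\ge\frac{t^2}{500},
$$

the probability that $t/20$ or more blocks are not identified is at most

$$
(D')^{36C_1t^2}\,\tau^{t^2/500}\le(D')^{-t^2}.
$$

Removing the noise from the observed entries of an identified block gives a completion of $B$. Lemma 5(ii) applies to it with $Q=2\tau^{-1/40}$ and $\gamma=2\tau^{1/8}$, because $Q^4\gamma=32\tau^{1/40}=o(1)$. With probability $1-o(1)$, the matrices $X$ and $Y$ also differ by $o(1)$ on all missing entries of the blocks. We have shown the following.

> (∗) With posterior probability $1-o(1)$, in each of at least $19t/20$ blocks of $X$, the missing entries $x_i$ are within $o(1)$ of $1+\xi_i$ for some solution $\xi$.

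Given a sampler, run it up to its time bound, round these entries in each block, and check whether a solution results. By (∗), this succeeds with probability at least $1/4-o(1)$ for satisfiable circuits. It never succeeds for unsatisfiable ones.

**Proof of (i).** Here (16) holds for some $N=\operatorname{poly}(a)$, so a polynomial-time sampler places circuit satisfiability in RP.

For prediction, we use the theorem of Valiant and Vazirani (1986) that $\mathrm{NP}=\mathrm{RP}$ if the satisfying assignment of a uniquely satisfiable formula can be found in randomized polynomial time. For such a formula, the solution $\xi$ in (∗) is the same in all blocks. In the remaining blocks, a clipped entry differs from $1+\xi_i$ by at most $5$.

The average of $\mathbb E_\Pi[\operatorname{clip}(x_i)]$ over the $t$ blocks is therefore within $1/4+o(1)$ of $1+\xi_i$. Estimates with error $1/5$ determine $\xi$ by rounding.

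**Proof of (ii).** For every fixed $\eta>0$ and all large $a$, the choice $N=\lceil2^{\eta a}\rceil$ satisfies (16). The smallest admissible $N$ is thus $2^{o(a)}$. A 3-SAT formula with $s$ clauses gives $a=O(s)$, so a polynomial-time sampler would decide it in time $2^{o(s)}$. ∎

**Remark.** Taking $m=\lceil N^\varepsilon\rceil$ and $k=\lfloor N/2\rfloor$ with $\varepsilon$ small shows that no fixed polynomial in $\min\{m,n\}$ is a sufficient width for sampling. The mode is the solution of a convex problem on all these instances.

### 5.2 Slow Mixing of the Gibbs Sampler

One sweep of the Gibbs sampler draws $W$ given $H$ and then $H$ given $W$. For this algorithm, we need no complexity assumption, and $D$ may grow arbitrarily slowly. Place

$$
\begin{pmatrix}1&0&*&1\\0&1&1&*\\1&*&3&3\\ *&1&3&3\end{pmatrix}
$$

in the leading corner of an $m\times n$ matrix, where $*$ marks a missing entry. Observe zeros elsewhere, and add any noise of Frobenius norm at most $2\tau$.

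**Theorem 7.** *There is an absolute constant $C_3$ with the following property. Suppose $D\ge C_3$, $n\ge m\ge4D$ and $\tau\le D^{-C_3D}$. Then, on this instance and from some initial law, the law of $X$ after $T$ sweeps is at total variation distance at least $1/4$ from its posterior law for every $T\le\tau^{-D/100}/N$.*

**Proof.** The corner encodes the first four constraints of (13). It has two rank-two completions, whose entries at $(3,2)$ and $(4,1)$ both equal $1$ or both equal $2$. For $c\in\{1,2\}$, let $\mathcal G_c$ be the event that $X_{32}$ and $X_{41}$ are both within $1/3$ of $c$.

On these two entries, $X$ and $Y$ differ by less than $1/6$ except with probability $4e^{-1/(72\sigma^2)}\le\tau^D$. Apply Theorem 4 with $t=b=1$, $r=2$ and $a=4$, together with the argument for $x_i,y_i$ in Lemma 5(ii). This gives

$$
p:=1-\Pi(\mathcal G_1\cup\mathcal G_2)\le D^{O(D^2)}\tau^{D/80-18}.
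$$

Either completion can serve as $X^*$ in (10). Dividing (10) by (12) with both index sets empty gives $\Pi(\mathcal G_c)\ge D^{-O(D^2)}\tau^{18}-\tau^D$. For $C_3$ sufficiently large, we conclude that

$$
p/\Pi(\mathcal G_c)\le\tfrac14\tau^{D/100}\qquad(c=1,2).
$$

The rows of either factor are independent given the other factor. A sweep is therefore a sequence of $N$ updates, each of which preserves $\Pi$ and changes only one row or one column of $X$. The positions $(3,2)$ and $(4,1)$ share neither a row nor a column, so no single update moves between $\mathcal G_1$ and $\mathcal G_2$.

Choose $c$ with $\Pi(\mathcal G_c)\le1/2$, and start from $\Pi$ conditioned on $\mathcal G_c$. To leave $\mathcal G_c$, the chain must visit the complement of $\mathcal G_1\cup\mathcal G_2$. By stationarity and a union bound, this happens within $T$ sweeps with probability at most $TNp/\Pi(\mathcal G_c)\le1/4$. The chain thus gives $\mathcal G_c$ probability at least $3/4$, whereas $\Pi$ gives it at most $1/2$. ∎

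In particular, once $D\to\infty$ with $m\ge4D$, the worst-case mixing time is not bounded by any fixed polynomial in $N$ and $1/\sigma$.

## 6 Conclusions

Under standard complexity assumptions, we located the worst-case width threshold for sampling Bayesian matrix factorization at $m+n$, up to lower-order terms. The lifting explains both sides of the threshold. Above it, the lifted potential is convex. Below it, the posterior identifies minimum-rank completions, even at widths where its mode solves a convex problem.

Our lower bounds use designed observation patterns and inverse-polynomial noise. They do not settle the complexity under uniformly sampled entries or constant noise. For general algorithms, the range $0\le m+n-k=O(\log^2N)$ also remains open.
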